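# Consistent Online PCA for Evenly Contaminated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online Principal Component Analysis (PCA) when outliers are spread evenly through the stream, as assumed by Feng, Xu, Mannor and Yan: each of $n$ batches of $b$ samples contains at most $k$ outliers. In the standard contamination models, a constant fraction of outliers leaves an error that no amount of data removes. We show that even spreading can remove it. If the outliers are chosen without seeing the authentic samples of their own batch, a one-pass algorithm converges to the true subspace whenever $k<b/2$. It needs no initial estimate and no restriction on the values of the outliers. For Gaussian data in dimension $p\le n$, the minimax squared error is of order $(p/n)^{1/(k+1)}+n^{-1/(2k+1)}$. If outliers may depend on all past samples, consistency is still possible, but the rate is logarithmic, and it is of order $(\log n)^{-2/(k+1)}$ when $b\ge(k+1)^2$. If they may also depend on future samples, one outlier per batch rules out consistency.

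## 1 Introduction

This paper asks whether robust PCA must retain an error as the stream grows. The online robust PCA of Feng et al. [1] reads a contaminated stream in batches of size $b$, and its guarantee allows a deviation from the optimum even for an infinite stream. Later theory appears to justify this. If each sample is independently an outlier with probability $\lambda$, every estimator has worst-case squared error at least of order $\lambda^2$ [2].

However, the model of [1] is different. It assumes that outliers are mixed uniformly, so that *every batch* contains $k=\lambda b$ of them. There the assumption serves to simplify the analysis. We show that it changes what can be learned, in a way that depends on what the outliers may know. For fixed $b>2k$ and fixed dimension, the picture for Gaussian data is as follows.

| Outliers may depend on | Minimax squared error after $n$ batches |
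|---|---|
| earlier batches (*blind*) | $\Theta(n^{-1/(2k+1)})$ |
| earlier samples (*causal*) | $(\log n)^{-\Theta(1/k)}$, and $\Theta((\log n)^{-2/(k+1)})$ if $b\ge(k+1)^2$ |
| the whole batch (*clairvoyant*) | $\Theta(1)$ |

Thus, in the first two cases, 50% is the threshold for consistency itself.

Our algorithm uses the admission probabilities of [1], which are the squared projections $\delta_1,\dots,\delta_b$ of the normalized samples in a batch. It averages the polynomial $\prod_i(x-\delta_i)$ over batches. With blind outliers, the expected polynomial has a root of multiplicity at least $b-k$ at the authentic mean of $\delta$. The outliers control the other $k$ roots but cannot move this one.

## 2 Related Work

Robust PCA in high dimension was studied by Xu et al. [3]. Chen et al. [2, Theorems 3.8 and 3.9] determined the minimax rate under Huber contamination, including the $\lambda^2$ term above. Efficient algorithms with nearly optimal error are given in [4, 5, 6], and [5] includes a one-pass algorithm with nearly linear memory. For spiked Gaussian data, the optimal dependence on $\lambda$ is attained efficiently in [7]. None of these error bounds tends to zero at fixed $\lambda$. We get below them by using the per-batch constraint.

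In learning from untrusted batches [8], some batches are wholly corrupted and the others are clean. Here every batch may be corrupted. For a corruption budget on the whole sample, oblivious and adaptive adversaries are equivalent up to a polynomial change in sample size [9]. Our results show that a per-batch budget behaves differently. The three levels of knowledge are borrowed from the theory of adversarial channels [10].

The closest earlier idea comes from auctions. Lamy [11] identifies the distributions of independent anonymous bidders as the roots of a polynomial built from symmetric statistics. Our outliers may be dependent and may change over time, so the nuisance roots may be complex and only the multiple root is meaningful. For our blind lower bounds we use moment matching, as in the theory of Gaussian mixtures, where a two-term rate also occurs [12]. Logarithmic rates obtained from Gaussian tails occur in estimation with data missing not at random [13]. To our knowledge, consistency and minimax rates under a per-batch budget of arbitrary outliers have not been studied.

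## 3 The Algorithm

### 3.1 Problem Setup

The stream consists of $n$ batches of $b$ points in $\mathbb R^p$, so its length is $T=nb$. Let $k=\lambda b\ge1$ and $m=b-k$. Unless stated otherwise, $\lambda<1/2$.

**Definition 1** (Even contamination). *For each batch, a fresh i.i.d. sequence $z_1,z_2,\dots$ is drawn from the authentic law $P$. At each of the $b$ positions, an adversary either releases the next unused $z_j$ or inserts an outlier of its choice. It makes at most $k$ insertions per batch. It may randomize, and it knows everything that happened before the batch. It is* blind *if it sees none of the current $z_j$,* causal *if it sees those already released, and* clairvoyant *if it sees all of them.*

Any fixed sequence of outliers at fixed positions within the budget is blind. Unlike [1], we do not require outliers to be far from the true subspace.

We use two authentic models. The first is the *linear model* of [1]: $z=Ax+\xi$, where $A\in\mathbb R^{p\times d}$ has rank $d<p$, the signal $x$ has an unknown spherically symmetric law with covariance $I_d$, and $\xi\sim\mathcal N(0,I_p)$ is independent of $x$. An estimate is an orthogonal projection $\hat\Pi$ of rank $d$. Its Expressed Variance is
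$$\mathrm{E.V.}=\operatorname{tr}(\hat\Pi AA^T)/\operatorname{tr}(AA^T).$$
Let $S=\mathbb E[zz^T/\|z\|^2]$, and let $g$ be the gap between its $d$-th and $(d+1)$-th largest eigenvalues.

For minimax rates we use the *Gaussian model* $P=\mathcal N(0,\Sigma)$ with $p\ge2d$. Here $\Sigma$ lies in the class $\mathcal S$ of matrices with $\frac12I\preceq\Sigma\preceq4I$ whose $d$-th eigengap is at least 1. Let $\Pi_\Sigma$ project onto the leading $d$ eigenvectors, and define
$$\mathcal R_{\rm blind}=\inf_{\hat\Pi}\ \sup_{\Sigma\in\mathcal S}\ \sup_{\text{blind adversaries}}\mathbb E\|\hat\Pi-\Pi_\Sigma\|^2 ,$$
where $\|\cdot\|$ is the operator norm. The risks $\mathcal R_{\rm causal}$ and $\mathcal R_{\rm clair}$ are defined in the same way. Positive constants $c,C$ depend only on $b$ unless stated otherwise.

### 3.2 Multiple-Root PCA Algorithm

Let $\delta:\mathbb R^p\to[0,1]$ be a score, and let $\delta_{t,i}$ be the score of sample $i$ in batch $t$. To estimate the authentic mean $\pi=\mathbb E_P\delta$, define the monic polynomials
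$$\Phi_r(x)=\frac1n\sum_{t=1}^n\binom br^{-1}\sum_{|I|=r}\ \prod_{i\in I}(x-\delta_{t,i}),$$
where $I$ ranges over subsets of $\{1,\dots,b\}$, and set
$$\hat\pi\in\arg\min_{x\in[0,1]}\ \sum_{r=k+1}^{2k+1}\Phi_r(x)^2 .\tag{1}$$
Algorithm 1 applies this estimator to squared projections.

---
**Algorithm 1** Multiple-Root PCA

**Input:** the stream and the integers $b,k,d$.

**Initialization:** Let $\mathcal U$ contain the vectors $e_i$ and $u_{ij}=(e_i+e_j)/\sqrt2$ for $i<j$. For each $u\in\mathcal U$, keep averages $a_0,\dots,a_{2k+1}$, initially zero.

**for** $t=1,\dots,n$, in parallel for all $u\in\mathcal U$, **do**

1. Set $\sigma_0=1$ and $\sigma_1=\dots=\sigma_{2k+1}=0$.
2. For each arriving $y$ in batch $t$, compute $\delta=(u^Ty)^2/\|y\|^2$, with $\delta=0$ if $y=0$. Update $\sigma_j\leftarrow\sigma_j+\delta\sigma_{j-1}$ for $j=2k+1,\dots,1$.
3. Update $a_j\leftarrow a_j+\big(\sigma_j/\binom bj-a_j\big)/t$ for all $j$.

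**end for**

Compute $\hat\pi(u)$ by (1), using $\Phi_r(x)=\sum_{j}\binom rj(-1)^ja_jx^{r-j}$.

Set $\hat S_{ii}=\hat\pi(e_i)$ and $\hat S_{ij}=\hat S_{ji}=\hat\pi(u_{ij})-(\hat\pi(e_i)+\hat\pi(e_j))/2$.

**Return** the projection onto the leading $d$ eigenvectors of $\hat S$.

---

The intuition is that any $k+1$ samples of a batch include an authentic one, whose factor $\pi-\delta$ has mean zero. Hence every $\Phi_r$ in (1) nearly vanishes at $\pi$. Together, these equations say that $\Phi_{2k+1}$ has a root of multiplicity $k+1$, and its degree leaves room for only one such root.

The algorithm stores $O(kp^2)$ numbers and uses $O(kp^2)$ operations per sample. Each instance of (1) is the minimization of a univariate polynomial.

## 4 Main Results

We begin with the guarantee for Algorithm 1.

**Theorem 1** (Online Performance). *In the linear model, $g>0$. Against every blind adversary, Algorithm 1 satisfies*
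$$\mathbb E[1-\mathrm{E.V.}]\le 288\,p^2g^{-2}\,n^{-1/(2k+1)} .$$

The next theorem shows that the exponent $1/(2k+1)$ is the minimax one, and gives the dependence on dimension.

**Theorem 2** (Blind Case). *For all $n\ge2$, up to factors depending only on $b$,*
$$\mathcal R_{\rm blind}\asymp\min\{1,(p/n)^{1/(k+1)}\}+n^{-1/(2k+1)} .\tag{2}$$
*Moreover, with absolute constants $c_0,C_0>0$,*
$$c_0\lambda^2n^{-2/(k+1)}\le\mathcal R_{\rm blind}\le C_0\,p^2n^{-1/(2k+1)} .\tag{3}$$

**Remark 1.** These theorems have three consequences.

1. In the model of [1] with blind outliers, the E.V. tends to 1 with a fixed batch size, at any signal-to-noise ratio and for every $\lambda<1/2$.
2. For fixed $b$, consistency is possible exactly when $n/p\to\infty$, as it is without outliers.
3. Fix $p$ and $\lambda$, and let $b$ grow with $T$. By (3), consistency is possible **if and only if $b=o(\log T)$**. This is how evenly the outliers must be spread.

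A causal adversary can make the stream exactly i.i.d. from a wrong law (Lemma 6), and so can defeat Algorithm 1. Nevertheless, it cannot hide a Gaussian covariance.

**Theorem 3** (Causal Case). *Let $q=k+1$ if $b\ge(k+1)^2$, and $q=2k+1$ otherwise. For $n\ge p^2$,*
$$c(\log n)^{-2/(k+1)}\le\mathcal R_{\rm causal}\le C(\log n)^{-2/q}.$$

**Theorem 4** (Limits of Consistency). *For every $b\ge3$, $k\ge1$ and $n$, we have $\mathcal R_{\rm clair}\ge c$. If $\lambda\ge1/2$, then $\mathcal R_{\rm blind}\ge1/4$.*

**Remark 2.** We note two limitations.

1. For $2k<b<(k+1)^2$, we determine the causal exponent only within a factor of two.
2. The estimators behind (2) and Theorem 3 use nets of exponential size in $p$. We claim computational efficiency only for Algorithm 1 and the variant below.

**Discussion on the batch size.** The rates deteriorate with $k$ because outliers within a batch can cooperate. For i.i.d. outliers, the number of samples admitted in each batch already gives an exponent independent of $k$.

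**Proposition 1.** *In the linear model, suppose that each batch has exactly $k$ outliers, drawn independently of everything else from one unknown law. Then a one-pass algorithm storing $O(p^2)$ numbers has $\mathbb E[1-\mathrm{E.V.}]\le C_\lambda\,p^2g^{-2}(b^2/T)^{1/3}$, where $C_\lambda$ depends only on $\lambda$.*

## 5 Proof of The Results

We state the lemmas here and explain their roles. All proofs are in the supplementary material. The first two lemmas hold for any authentic law and any score in $[0,1]$.

**Lemma 1.** *For a blind adversary and $k<r\le b$, we have $\mathbb E\,\Phi_r(\pi)^2\le1/n$ and $\Pr(|\Phi_r(\pi)|>\eta)\le2e^{-n\eta^2/2}$.*

**Lemma 2.** *For a blind adversary, the estimator (1) satisfies $\mathbb E(\hat\pi-\pi)^2\le18\,n^{-1/(2k+1)}$.*

For (2), we first use $\Phi_{k+1}$ alone to reduce to $k+1$ candidate covariances. We then use Lemma 2 in a single direction to choose among them. The next lemma supplies the directions.

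**Lemma 3.** *There is a set $\mathcal V$ of at most $e^{Cp}$ unit vectors with the following property. For any $k+2$ or fewer symmetric matrices $\Sigma_i$, some $u\in\mathcal V$ satisfies $|u^T(\Sigma_i-\Sigma_j)u|\ge c\|\Sigma_i-\Sigma_j\|$ for all $i,j$.*

The two terms of (2) correspond to two ways of hiding. Blind outliers can imitate a common reference law to order $k+1$. They can make two given laws agree to order $2k+1$, by a Padé approximation.

**Lemma 4.** *Let $P_1=(1+h)P_0$ be probability laws with $\|h\|_{L^{4k+2}(P_0)}\le\epsilon\le1$.*

*(i) There is a blind batch law $M_1$ for $P_1$ with $\chi^2(M_1\|P_0^{b})\le C\epsilon^{2k+2}$.*

*(ii) There are blind batch laws $M_0,M_1$ for $P_0,P_1$ with $\chi^2(M_1\|M_0)\le C\epsilon^{4k+2}$.*

For the causal case, call the law of a finite sequence $(Y_s)$ *$(P,i)$-causal* if the sequence is adapted to a filtration $(\mathcal G_s)$ with the following properties. There are $\mathcal G_{s-1}$-measurable indicators $O_s$ with $\sum_sO_s\le i$, and on $\{O_s=0\}$ the conditional law of $Y_s$ given $\mathcal G_{s-1}$ is $P$. This class is convex. An *orthant* is an event $\{Y_s\ge\tau_s\text{ for all }s\}$ with integer thresholds $\tau_s\ge0$.

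A value far in the tail must almost always be an outlier under the hypothesis with the lighter tail. Conditioning on a succession of such values exhausts the budget of that hypothesis.

**Lemma 5.** *Let $P,Q$ be laws on $[0,\infty)$ and let $K\ge1$. Suppose that for every $\beta\in(0,1/2]$ there is an integer $\tau\ge0$ with*
$$Q[\tau,\infty)\le\beta P[\tau,\infty),\qquad P[\tau,\infty)\ge\beta^K .$$
*Put $\Delta=\exp(-CK^q)$, with $q$ as in Theorem 3. For any $(P,k)$-causal $M$ and $(Q,k)$-causal $M'$ of length $b$, some orthant $W$ has $|M(W)-M'(W)|\ge\Delta$ and $P[\tau_s,\infty)\ge\Delta$ for all $s$.*

Conversely, an adversary can keep its budget unspent with small probability, and use this reserve to supply rare values.

**Lemma 6.** *Let $1\le L_1\le\dots\le L_k$. Let $\nu_1,\dots,\nu_k$ be mutually singular measures with $\nu_r\le L_rQ$ and total masses $|\nu_r|\le(4L_r)^{-b}/(2k)$. Put $R=(1-\sum_r|\nu_r|)Q+\sum_r\nu_r$. A causal adversary with authentic law $Q$ and budget $k$ can give the batch exactly the law $R^b$.*

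Finally, a clairvoyant adversary can use a coupling that never fails.

**Lemma 7.** *Let $P,Q$ have positive densities on $\mathbb R^p$, and let $\ell\ge2$. Suppose that $\mathbb E_Q(dP/dQ)^{\ell+1}$ and $\mathbb E_P(dQ/dP)^{\ell+1}$ are at most $2^{1/\ell^2}$. Then $P^\ell$ and $Q^\ell$ have a coupling in which the two sequences almost surely differ in at most one position.*

## 6 An Example

Let $b=3$ and $k=1$, and suppose that every sample in the plane is $e_1$ or $e_2$ with a random sign. In one stream, authentic samples lie along $e_1$ with probability $0.6$ and outliers with probability $0.3$. In another, the probabilities are $0.4$ and $0.7$. The two leading principal components are orthogonal. Under Huber contamination with $\lambda=1/3$, the streams have the same law.

With exactly one outlier per batch, the expectations of $\Phi_3$ in direction $e_1$ are
$$(x-0.6)^2(x-0.3)=x^3-1.5x^2+0.72x-0.108,$$
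$$(x-0.4)^2(x-0.7)=x^3-1.5x^2+0.72x-0.112 .$$
The double root identifies the authentic variance. A shift of $0.2$ in that root changes the polynomial by only $0.2^3/2$, which illustrates the exponent $2k+1$.

## 7 Conclusions

The uniform mixing assumption of [1] removes the persistent error of robust PCA for Gaussian data, provided that outliers are a minority and cannot see the future. For blind outliers, we gave a consistent online algorithm in the full linear model and found the Gaussian minimax rate in both dimension and stream length. For causal outliers the rate is logarithmic. The exact causal exponent for $b<(k+1)^2$ and an efficient estimator attaining (2) remain open.

---

# Supplementary Material

## 1 Technical Tools

We use three standard facts.

* **Davis–Kahan.** If a symmetric matrix $S$ has $d$-th eigengap $g$, the leading rank-$d$ projections of $S$ and of a symmetric $\hat S$ are within $2\|\hat S-S\|/g$.
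* **Le Cam.** If two admissible stream laws are within total variation $1/2$ and their projections are $\epsilon$ apart, the minimax risk is at least $\epsilon^2/16$.
* **Fano.** The same bound holds if $N\ge4$ admissible stream laws have projections pairwise at least $\epsilon$ apart, and each has Kullback–Leibler divergence at most $(\log N)/4$ from a common law.

We also fix a test family. Let $\Pi_0$ project onto $e_1,\dots,e_d$. For a unit vector $v$ orthogonal to these, obtain $\Pi_v$ by replacing $e_d$ with $e_d\cos\epsilon+v\sin\epsilon$. Put $P_0=\mathcal N(0,I+2\Pi_0)$ and $P_v=\mathcal N(0,I+2\Pi_v)$. Then $\|\Pi_v-\Pi_0\|=\sin\epsilon$ and
$$|\log(dP_v/dP_0)(y)|=\tfrac13|y^T(\Pi_v-\Pi_0)y|\le\epsilon\,(y_d^2+(v^Ty)^2).$$
Consequently, for every $r\ge1$ there are constants $c_r,C_r$, depending only on $r$, such that
$$\|dP_v/dP_0-1\|_{L^r(P_0)}\le C_r\epsilon\qquad\text{for }\epsilon\le c_r.\tag{4}$$
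The same holds with $P_0$ and $P_v$ exchanged.

## 2 Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Condition on the history before batch $t$ and on the adversary's choices for that batch. The authentic samples are still independent with law $P$. Every set $I$ with $|I|>k$ contains an authentic position, so $\prod_{i\in I}(\pi-\delta_{t,i})$ has conditional mean zero. Thus $\Phi_r(\pi)$ is an average of $n$ martingale differences bounded by 1. Orthogonality and Azuma's inequality give the two claims. $\square$

*Proof of Lemma 2.* Let $\eta^2=\sum_{r=k+1}^{2k+1}\Phi_r(\pi)^2$. By (1), we have $|\Phi_r(x)|\le\eta$ for these $r$, at both $x=\pi$ and $x=\hat\pi$. Suppose that $\epsilon=|\hat\pi-\pi|>0$. Since $\Phi_{2k+1}$ is monic of degree $2k+1$, the residues of
$$\frac{\Phi_{2k+1}(\zeta)}{(\zeta-\pi)^{k+1}(\zeta-\hat\pi)^{k+1}}$$
at $\pi$ and $\hat\pi$ sum to 1.

The residue at $x\in\{\pi,\hat\pi\}$ is unchanged if the numerator is replaced by its Taylor polynomial of degree $k$ at $x$. Since $\Phi_r'=r\Phi_{r-1}$, that polynomial is
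$$\sum_{j=0}^k\binom{2k+1}j\Phi_{2k+1-j}(x)(\zeta-x)^j .$$
On the circle $|\zeta-x|=\epsilon/2\le1/2$, its modulus is at most $\eta(3/2)^{2k+1}$, while the denominator has modulus at least $(\epsilon/2)^{2k+2}$. Each residue therefore has modulus at most $\eta(3/\epsilon)^{2k+1}$. It follows that $\epsilon\le3(2\eta)^{1/(2k+1)}$. By Lemma 1 and Jensen's inequality,
$$\mathbb E\epsilon^2\le9\big(4(k+1)/n\big)^{1/(2k+1)}\le18\,n^{-1/(2k+1)}.\qquad\square$$

## 3 Proof of Lemma 3

Normalize the nonzero differences $\Sigma_i-\Sigma_j$ to obtain matrices $H_1,\dots,H_N$ of norm 1, where $N\le\binom{k+2}2$. For each, choose an eigenvector with eigenvalue $\pm1$. Restrict all the quadratic forms to the span of these vectors. The restricted forms still have norm 1, and the dimension is at most $N$.

In each fixed dimension, $\max_{\|u\|=1}\min_l|u^TH_lu|$ is continuous on the compact set of such tuples. It is positive, because a product of nonzero polynomials is nonzero. Hence it is at least some $c_1>0$ depending only on $k$. Each form is 2-Lipschitz on the sphere, so a $c_1/4$-net of the sphere in $\mathbb R^p$ serves as $\mathcal V$. $\square$

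## 4 Proof of Lemma 4

Suppose that $f_0,f_1$ are real polynomials of degree at most $k$, depending only on $m$ and $k$, such that
$$f_0(0)=f_1(0)=1,\qquad(1+t)^mf_1(t)-f_0(t)=O(t^r),\qquad r\le2k+1.\tag{5}$$
We construct batch laws with $\chi^2(M_1\|M_0)\le C\epsilon^{2r}$.

For a small constant $a>0$, let $\tilde h$ be $h\mathbf 1\{|h|\le a\}$ minus its $P_0$-mean. Then $|\tilde h|\le2a$ and $\|\tilde h\|_2\le\epsilon$. Since $h$ has mean zero,
$$\|h-\tilde h\|_2\le\|h\mathbf 1\{|h|>a\}\|_2\le a^{-2k}\epsilon^{2k+1}.$$
For $f(t)=\sum_j\gamma_jt^j$ of degree at most $\ell$, define
$$D_\ell[f](y_1,\dots,y_\ell)=\sum_j\gamma_j\binom\ell j^{-1}\sum_{|I|=j}\prod_{i\in I}\tilde h(y_i).$$
Checking monomials shows that the symmetrization of $D_\ell[f]\otimes D_{\ell'}[\tilde f]$ is $D_{\ell+\ell'}[f\tilde f]$. Also, $D_m[(1+t)^m]=\prod_{i\le m}(1+\tilde h(y_i))$.

Choose $a$ so small that $D_k[f_0]$ and $D_k[f_1]$ take values in $[1/2,3/2]$. Both integrate to 1 under $P_0^k$. Under $P_j$, the adversary draws $k$ outliers from the joint density $D_k[f_j]$ and places them at uniformly random positions. This adversary is blind.

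Relative to $P_0^b$, the law $M_0$ has density $D_b[f_0]\ge1/2$. The density of $M_1$ is the symmetrization of $\prod_{i\le m}(1+h(y_i))\otimes D_k[f_1]$. Replacing $h$ by $\tilde h$ one factor at a time shows that it is within $C\epsilon^{2k+1}$ of $D_b[(1+t)^mf_1]$ in $L^2$. Since $\|D_b[t^j]\|_2\le\epsilon^j$, condition (5) puts the two densities within $C\epsilon^r$ in $L^2$. This gives the $\chi^2$ bound.

For (i), take $f_0=1$ and let $f_1$ be the Taylor polynomial of $(1+t)^{-m}$ of degree $k$. Then $r=k+1$ and $M_0=P_0^b$.

For (ii), vanishing to order $2k+1$ imposes $2k+1$ homogeneous linear conditions on $2k+2$ coefficients, so a nonzero solution $(f_0,f_1)$ exists. Divide it by the largest common power $t^j$. The constant terms are now equal and nonzero, and the order of vanishing is at least $2k+1-j$. The polynomial
$$x^mf_1(x-1)-f_0(x-1)$$
is nonzero because $m>k$, and it has at most $2(k-j)+2$ monomials. By Descartes' rule of signs, its root $x=1$ has multiplicity at most $2(k-j)+1$. Hence $j=0$, and rescaling gives (5) with $r=2k+1$. $\square$

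## 5 Proof of Lemma 5

Call two laws *$\Delta$-separated* if they have an orthant as in the conclusion of the lemma. We use the following closure property. If a $(P,i)$-causal sequence is conditioned on an event in $\mathcal G_s$, its coordinates after $s$ are $(P,i)$-causal. If the event implies $O_s=1$, they are $(P,i-1)$-causal.

**Claim.** Let $M$ be $(P,i)$-causal and $M'$ be $(Q,j)$-causal, with $M(O_s=0)\ge\alpha>0$. Let $0<\Delta\le1$. Suppose that either $j=0$, or all $(P,i)$-causal and $(Q,j-1)$-causal laws on the positions after $s$ are $\Delta$-separated. Then $M$ and $M'$ are $(\alpha\Delta/4)^{K+1}$-separated.

To prove this, take the threshold $\tau$ for $\beta=\alpha\Delta/4$, and let $G=\{Y_s\ge\tau\}$. Put $w=M(G)$ and $w'=M'(G,O_s=1)$. Then
$$w\ge\alpha P[\tau,\infty),\qquad M'(G,O_s=0)\le Q[\tau,\infty)\le w\Delta/4 .$$
If $|w-w'|\ge w\Delta/2$, then $|M(G)-M'(G)|\ge w\Delta/4$.

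Otherwise $w'>0$, so $j\ge1$. By hypothesis, an orthant $W$ in the later coordinates $\Delta$-separates $M(\cdot\mid G)$ from $M'(\cdot\mid G,O_s=1)$. Hence
$$|M(G\cap W)-M'(G\cap W)|\ge w\Delta-|w-w'|-w\Delta/4\ge w\Delta/4 .$$
In both cases $w\Delta/4\ge\beta^{K+1}$, and every threshold used has $P$-tail at least $\beta^{K+1}$. This proves the claim.

*The exponent $k+1$.* Under a $(P,k)$-causal law, one of the first $k+1$ positions has $M(O_s=0)\ge1/(k+1)$. Put $\Delta_0=1$ and $\Delta_{j+1}=(\Delta_j/(4k+4))^{K+1}$. By the claim and induction on $j$, any $(P,k)$-causal and $(Q,j)$-causal laws of length at least $(j+1)(k+1)$ are $\Delta_{j+1}$-separated. Finally, $\log(1/\Delta_{k+1})\le CK^{k+1}$.

*The exponent $2k+1$.* Now put $\Delta_0=1$ and $\Delta_r=(\Delta_{r-1}^2/8)^{K+1}$. We show by induction on $r=i+j+1$ that $(P,i)$-causal and $(Q,j)$-causal laws of length at least $r$ are $\Delta_r$-separated.

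If $M(O_1=0)\ge\Delta_{r-1}/2$, apply the claim with $s=1$. This covers $r=1$. Otherwise $i\ge1$, and we discard the first coordinate. The remaining law under $M$ is within total variation $\Delta_{r-1}/2$ of a $(P,i-1)$-causal law. Induction gives separation $\Delta_{r-1}/2\ge\Delta_r$. Finally, $\log(1/\Delta_{2k+1})\le CK^{2k+1}$. $\square$

## 6 Proof of Lemma 6

Let $J_s$ be the budget remaining after $s$ positions. We construct a strategy under which $(Y_1,\dots,Y_s)\sim R^s$ and
$$\theta_r:=\Pr(J_s\ge r\mid Y_1,\dots,Y_s)\ge(4L_r)^{-s},\qquad r=1,\dots,k.\tag{6}$$
This holds for $s=0$. Suppose that it holds for some $s<b$.

At position $s+1$, the adversary chooses among mutually exclusive actions. For each $r\le J_s$, with probability $|\nu_r|/\theta_r$, it inserts a draw from $\nu_r/|\nu_r|$. With the remaining probability, it releases an authentic sample. By (6), each insertion probability is at most $1/(2k)$. So the strategy is well defined, and it releases an authentic sample with probability at least $1/2$ whatever $J_s$ is.

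Given only $Y_1,\dots,Y_s$, action $r$ has probability exactly $|\nu_r|$. Hence $Y_{s+1}$ has conditional law $R$.

It remains to restore (6). Fix $r$, and let $\psi=\sum_{l>r}d\nu_l/dQ$. An insertion of type $l>r$ leaves a budget of at least $r$. So does an authentic release when $J_s\ge r$. Thus, given the past observations, the joint measure of $\{J_{s+1}\ge r,\ Y_{s+1}\in dy\}$ has $Q$-density at least $\theta_r/2+\psi(y)$. By mutual singularity, $dR/dQ\le1+L_r+\psi$. Bayes' rule shows that the new value of $\theta_r$ is at least
$$\frac{\theta_r/2+\psi}{2L_r+\psi}\ge\frac{\theta_r}{4L_r}.\qquad\square$$

## 7 Proof of Lemma 7

For a compact set $F\subset(\mathbb R^p)^\ell$, let $F^+$ be the closed set of sequences that differ from a member of $F$ in at most one position. The relation of differing in at most one position is closed. By Strassen's theorem [14], the coupling exists if $P^\ell(F)\le Q^\ell(F^+)$ for every compact $F$.

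Let $F_i$ be the projection of $F$ that omits position $i$. The Loomis–Whitney inequality for product measures [15] states that $P^\ell(F)^{\ell-1}\le\prod_iP^{\ell-1}(F_i)$. Since $F^+$ contains the cylinder over each $F_i$, we obtain $P^\ell(F^+)\ge P^\ell(F)^{1-1/\ell}$. Hölder's inequality then gives
$$Q^\ell(F^+)\ge2^{-1/\ell^2}P^\ell(F^+)^{1+1/\ell}\ge2^{-1/\ell^2}P^\ell(F)^{1-1/\ell^2}.$$
This is at least $P^\ell(F)$ whenever $P^\ell(F)\le1/2$. The same argument applies with $P$ and $Q$ exchanged.

If $P^\ell(F)>1/2$, then $F$ has a compact subset of measure $1/2$, so $Q^\ell(F^+)\ge1/2$. Every compact $H$ disjoint from $F^+$ thus has $Q^\ell(H)\le1/2$, and $H^+$ is disjoint from $F$. Therefore
$$Q^\ell(H)\le P^\ell(H^+)\le1-P^\ell(F).$$
Taking the supremum over $H$ completes the proof. $\square$

## 8 Proof of Theorem 1

By the singular value decomposition and spherical symmetry, we may take $z_i=s_ix_i+\xi_i$ with $s_i>0$ for $i\le d$, and $z_j=\xi_j$ for $j>d$. The law is invariant under a change of sign of any coordinate, so $S$ is diagonal.

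Fix $i\le d<j$, and condition on $x$ and on all noise coordinates other than $i,j$. Then $z_i^2$ and $z_j^2$ are independent, and $z_i^2$ is stochastically larger, strictly so when $x_i\ne0$. The function $(z_i^2-z_j^2)/\|z\|^2$ is antisymmetric in these two variables and strictly increasing in $z_i^2$. Hence $S_{ii}>S_{jj}$. So $g>0$, and the leading projection $\Pi$ of $S$ projects onto the range of $A$.

The authentic mean score in direction $u$ is $u^TSu$. By Lemma 2 and the triangle inequality in $L^2$, each entry of $\hat S-S$ has second moment at most $72n^{-1/(2k+1)}$. Finally,
$$1-\mathrm{E.V.}=\frac{\|(I-\hat\Pi)\Pi A\|_F^2}{\|A\|_F^2}\le\|\hat\Pi-\Pi\|^2\le\frac{4\|\hat S-S\|_F^2}{g^2}.\qquad\square$$

## 9 Proof of Theorem 2

**Upper bounds.** Use the score $\mathbf 1\{|u^Ty|\le1\}$. Its authentic mean $\pi_\Sigma(u)$ is a bi-Lipschitz function of $u^T\Sigma u\in[1/2,4]$. Apply Lemma 2 in the directions $\mathcal U$, clip each estimate to the range of this function, and invert. Assembling the entries as in Algorithm 1 and applying Davis–Kahan gives the upper bound in (3).

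For (2), split the batches into two halves. From the first half, form $\Phi^u_{k+1}$ for each $u\in\mathcal V$. Let $\eta=C\sqrt{(p+\log n)/n}$ and
$$\mathcal C=\{\Sigma'\in\mathcal S:\ |\Phi^u_{k+1}(\pi_{\Sigma'}(u))|\le\eta\text{ for all }u\in\mathcal V\}.$$
By Lemma 1 and a union bound, $\Sigma\in\mathcal C$ with probability at least $1-1/n$. The complementary event adds at most $1/n$ to the risk.

Take any $k+2$ members of $\mathcal C$ and the direction $u$ given by Lemma 3. Since $\Phi_{k+1}^u$ is monic of degree $k+1$, each of their values $\pi_{\Sigma'}(u)$ is within $\eta^{1/(k+1)}$ of one of its $k+1$ complex roots. Two of them are near the same root. These two matrices are therefore within $\rho=C\eta^{1/(k+1)}$ of each other.

It follows that a maximal subset of $\mathcal C$ with pairwise distances greater than $\rho$ is a list $\Sigma_1,\dots,\Sigma_N$ with $N\le k+1$. Some member $\Sigma_{i^*}$ is within $\rho$ of $\Sigma$.

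Choose $u$ for this list by Lemma 3, and compute $\hat\pi$ in that direction from the second half. Lemma 2 applies conditionally on the first half. Select the member $\hat\Sigma$ of the list whose mean score is closest to $\hat\pi$. Then
$$c\|\hat\Sigma-\Sigma_{i^*}\|\le|\pi_{\hat\Sigma}(u)-\pi_{\Sigma_{i^*}}(u)|\le2|\hat\pi-\pi_\Sigma(u)|+C\rho .$$
By Davis–Kahan, the risk is at most
$$C\big((p+\log n)/n\big)^{1/(k+1)}+Cn^{-1/(2k+1)}.$$
The contribution of $\log n$ is absorbed by the second term because $k\ge1$. The loss is also at most 1.

**Lower bound in (2).** We use independent batches, the test family, and the fact that Kullback–Leibler divergence is at most $\chi^2$. By (4) and Lemma 4(ii), the streams for $P_0$ and $P_v$ can have divergence at most $Cn\epsilon^{4k+2}$. Pinsker's inequality and Le Cam's bound, with $\epsilon=cn^{-1/(4k+2)}$, give the second term.

That term dominates up to a constant when $p$ is bounded. For larger $p$, since $p-d\ge p/2$, we can choose $e^{cp}\ge4$ vectors $v$ at pairwise distance at least 1. Their projections $\Pi_v$ are pairwise at least $c\epsilon$ apart. By Lemma 4(i), each stream can have divergence at most $Cn\epsilon^{2k+2}$ from $P_0^{nb}$. Fano's bound with $\epsilon=c\min\{1,(p/n)^{1/(2k+2)}\}$ gives the first term.

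**Lower bound in (3).** Let $\gamma$ be the total variation distance between $P_0$ and $P_v$. Write
$$P_0=(1-\gamma)R+\gamma R_0,\qquad P_v=(1-\gamma)R+\gamma R_1$$
for probability laws $R,R_0,R_1$. Under $P_0$, the $m$ authentic samples include $N_0\sim\mathrm{Bin}(m,\gamma)$ draws from $R_0$. The adversary draws an independent $N_1\sim\mathrm{Bin}(m,\gamma)$. It takes $\min(N_1,k)$ of its $k$ outliers from $R_1$ and the rest from $R$, and places them uniformly at random. Under $P_v$, exchange the indices 0 and 1.

Given $N_0,N_1\le k$, the two batch laws coincide. The streams are thus within total variation
$$2n\binom m{k+1}\gamma^{k+1}\le2n(e\gamma/\lambda)^{k+1}.$$
By (4), this is at most $1/2$ when $\epsilon$ is a small absolute constant times $\lambda n^{-1/(k+1)}$. Le Cam's bound completes the proof. $\square$

## 10 Proof of Theorem 3

**Upper bound.** We may assume that $n$ is large. Fix a $1/4$-net of the sphere with at most $9^p$ points. For each $u$ in the net, map every sample to $Y=(u^Ty)^2$, and let $P_{\Sigma,u}$ be the authentic law of $Y$. Record the fraction of batches in each orthant whose thresholds are at most $8\log n$.

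Let $\eta=C\sqrt{(p+\log n)/n}\le C'n^{-1/4}$. Call $\Sigma'\in\mathcal S$ *plausible* if, for each $u$, some $(P_{\Sigma',u},k)$-causal law matches all these fractions within $\eta$.

For each $u$, the average of the conditional batch laws given their histories is $(P_{\Sigma,u},k)$-causal, by convexity. Azuma's inequality and a union bound thus show that $\Sigma$ is plausible with probability at least $1-1/n$. We output the leading projection of any plausible matrix, if there is one.

Suppose that two plausible matrices have variances differing by $\epsilon>0$ along a net vector. The ratio of the Gaussian density with the smaller variance to the other is at most $\sqrt8\,e^{-\epsilon Y/32}$. Given $\beta\le1/2$, take $\tau=\lceil32\epsilon^{-1}\log(\sqrt8/\beta)\rceil$. The ratio of the tails at $\tau$ is then at most $\beta$, and the larger tail is at least $e^{-C\tau}$. So Lemma 5 applies with $K=C/\epsilon$, and gives separation $\Delta=\exp(-C\epsilon^{-q})$.

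Suppose that $\Delta>2\eta$. Then $\Delta\ge1/n$. Since the tails are at most $e^{-\tau/8}$, the separating orthant has thresholds at most $8\log n$. This contradicts the plausibility of both matrices. Hence $\Delta\le2\eta$, which gives $\epsilon\le C(\log n)^{-1/q}$.

The norm of a symmetric matrix is at most twice its largest absolute quadratic form on the net. Davis–Kahan now gives the upper bound.

**Lower bound.** Let $\Sigma=I+2\Pi_0$ and $w=(e_d+e_{d+1})/2$, so that $w^T\Sigma w=1$. Define $\Sigma'$ by $\Sigma'^{-1}=\Sigma^{-1}+\epsilon ww^T$. For small $\epsilon$ we have $\Sigma'\in\mathcal S$. Its leading subspace is rotated in the $(e_d,e_{d+1})$ plane by an angle $\vartheta$ with $|\tan2\vartheta|=3\epsilon/4$.

Let $P=\mathcal N(0,\Sigma)$, $Q=\mathcal N(0,\Sigma')$ and $\Lambda=\log(dP/dQ)$. Since $dQ/dP=\sqrt{1+\epsilon}\,e^{-\epsilon(w^Ty)^2/2}$,
$$Q\le(1+\epsilon)P,\qquad P(\Lambda>x)\le e^{-x/\epsilon}\quad(x>0).\tag{7}$$
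Put $a=4^{-b-1}$ and
$$\nu=((1-a)P-Q)_+,\qquad R=(1-|\nu|)Q+\nu .$$
The measure $\nu$ is at most $P$ and is supported on $\{\Lambda>a\}$. By (7), $|\nu|\le a$ for small $\epsilon$. We show that both hypotheses can produce a stream that is nearly i.i.d. with law $R$.

*Under $P$.* Since $Q+\nu=\max\{Q,(1-a)P\}$, we have $(1-2a)P\le R\le(1+\epsilon)P$. Thus $R-(1-2a)P$ is a measure bounded by $P$, with mass $2a=4^{-b}/2$. Lemma 6, with budget 1 and $L_1=1$, produces $R^b$ exactly.

*Under $Q$.* Let $x_r=a(2b\epsilon)^{-r}$ for $0\le r\le k$. For $r\ge1$, let $L_r=e^{x_r}$ and let $\nu_r$ be the restriction of $\nu$ to $\{x_{r-1}<\Lambda\le x_r\}$. Then $\nu_r\le L_rQ$. For small $\epsilon$, (7) gives
$$|\nu_r|\le e^{-x_{r-1}/\epsilon}=L_r^{-2b}\le(4L_r)^{-b}/(2k).$$
Lemma 6 produces $(R')^b$, where $R'=(1-\sum_r|\nu_r|)Q+\sum_r\nu_r$. Moreover,
$$\mathrm{TV}(R,R')\le P(\Lambda>x_k)\le\exp\big(-a(2b)^{-k}\epsilon^{-(k+1)}\big).$$
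For $\epsilon=c(\log n)^{-1/(k+1)}$, this is at most $1/(2nb)$. The two streams are then within total variation $1/2$, and Le Cam's bound applies. $\square$

## 11 Proof of Theorem 4

Let $\ell=b-1$. By (4), there is a fixed $\epsilon>0$, depending only on $b$, for which $P_0$ and $P_v$ satisfy Lemma 7. Let $(Z,Z')$ be the resulting coupling, and let $i$ be the position where the sequences differ, with $i=1$ if they agree. The batch
$$(Z_1,\dots,Z_i,Z_i',Z_{i+1},\dots,Z_\ell)$$
arises from $Z$ by one insertion, and also from $Z'$ by one insertion. A clairvoyant adversary who sees either sequence can sample the other from its conditional law. So the two hypotheses can produce the same stream law, and $\mathcal R_{\rm clair}\ge c$.

If $\lambda\ge1/2$, take two covariances in $\mathcal S$ with orthogonal leading subspaces. Under either one, a blind adversary inserts $m$ draws from the other law and $b-2m$ copies of $e_1$, uniformly at random. The two stream laws are equal and the projections are at distance 1. Hence the risk is at least $1/4$. $\square$

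## 12 Proof of Proposition 1

For each $u\in\mathcal U$, admit every sample independently with probability $\delta$, as in [1], and count the admissions in each batch. Let $\omega$ be the mean score of an outlier. The counts are i.i.d., and each is a sum of independent $\mathrm{Bin}(m,\pi)$ and $\mathrm{Bin}(k,\omega)$ variables. With $\mu_j=(1-\lambda)\pi^j+\lambda\omega^j$, their mean, variance and third central moment are
$$b\mu_1,\qquad b(\mu_1-\mu_2),\qquad b(\mu_1-3\mu_2+2\mu_3).$$
A centered count divided by $\sqrt b$ is sub-Gaussian with an absolute constant. The empirical versions of these three quantities therefore have $L^2$ errors $O(b^{j/2}/\sqrt n)$ for $j=1,2,3$. They give estimates of $\mu_1,\mu_2,\mu_3$, clipped to $[0,1]$, with $L^2$ error $O(\sqrt{b/n})$.

Now $\mu_3-3\mu_1\mu_2+2\mu_1^3=\lambda(1-\lambda)(1-2\lambda)(\omega-\pi)^3$, so
$$\pi=\mu_1-\left(\frac{\lambda^2(\mu_3-3\mu_1\mu_2+2\mu_1^3)}{(1-\lambda)(1-2\lambda)}\right)^{1/3}.$$
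The right side is Hölder continuous of order $1/3$ on $[0,1]^3$. The plug-in estimate thus has mean squared error at most $C_\lambda(b/n)^{1/3}=C_\lambda(b^2/T)^{1/3}$. Using it in place of (1), the proof of Theorem 1 gives the result. $\square$
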